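# Local Saddle Points and Gradient Descent–Ascent for a Nearly Sharp Augmented Lagrangian at Strict Minimizers of Analytic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear programs with real analytic data at a KKT pair whose primal part is a strict local minimizer. No second-order condition or constraint qualification is assumed. We give one explicit $C^1$ augmenting function for which, with any fixed penalty parameter, three properties are equivalent: the pair is a local saddle point for some $C^1$ augmenting function; it is a local saddle point for ours; it is Lyapunov stable for gradient descent–ascent, in continuous time or with a line search. When they hold, every trajectory starting near the pair converges, multipliers included. They always hold if the multiplier is unique. For the quadratic augmented Lagrangian, the flow can have periodic orbits arbitrarily close to a saddle point, for every penalty parameter.

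## 1. Introduction

We are concerned with the problem

$$
\min\ f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ \ i=1,\dots,m,\qquad h_j(x)=0,\ \ j=1,\dots,l, \tag{P}
$$

where $x\in\mathbb R^n$. Put $c=(g,h)$ and $p=m+l\ge1$. The classical Lagrangian of (P) is

$$
L(x,\lambda)=f(x)+\lambda^Tc(x). \tag{1.1}
$$

Without convexity, $L$ need not have a saddle point. Hestenes [1], Powell [2] and Rockafellar [3] therefore added a quadratic term, and more general augmenting functions were considered in [4, 5]. Zhao, Zhang and Zhou [6] obtained local saddle points for a class of locally quadratic augmenting functions under weak second-order sufficient conditions; see also Dolgopolik [7]. The paper [6] asks how mild the assumptions can be, and it ends by proposing gradient-type algorithms for the resulting max–min problem.

The basic algorithm of this type is the gradient descent–ascent process of Arrow, Hurwicz and Uzawa [8]. On the quadratic augmented Lagrangian, it converges locally under linear independence, strict complementarity and second-order sufficiency [9, 10]. For a related single-loop method, Liu et al. [11] replace second-order conditions by the Kurdyka–Łojasiewicz property, but keep uniform linear independence. For the method of multipliers, Fernández and Solodov [12] and Hang and Sarabi [13] remove constraint qualifications, but keep second-order sufficiency. In the unconstrained analytic case no such hypothesis is needed. Bounded gradient trajectories converge, by Łojasiewicz's theorem [14], and the stable equilibria are exactly the local minimizers, as shown by Absil and Kurdyka [15]. This suggests a question: is there an augmented Lagrangian whose local saddle points are exactly its stable equilibria, and near which descent–ascent converges?

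We answer this question at strict local minimizers of analytic problems. Let $x^*$ be such a point, let $\lambda^*$ be a multiplier, and let $r>0$ be arbitrary. Build the augmented Lagrangian $L_r$ from

$$
\sigma(u)=\sum_{i=1}^p\frac{|u_i|}{\ln(1+1/|u_i|)}. \tag{1.2}
$$

Then $(x^*,\lambda^*)$ is stable for descent–ascent on $L_r$ if and only if it is a local saddle point of $L_r$. In that case all nearby trajectories converge. This occurs as soon as any $C^1$ augmenting function gives a local saddle point there, and in particular whenever the multiplier is unique. Examples show that the quadratic augmenting function gives neither the existence nor the convergence statement.

The existence part combines the perturbation viewpoint of [3, 16] with Łojasiewicz's inequality. The main contribution is the dynamical part. Stability comes from a Lyapunov function based on a vector-valued gradient inequality. Convergence of the multipliers comes from $C^{1,1}$ functions whose gradients are tangent to a Lipschitz stratification. Functions with tangent gradients were used by Kirchheim, Kopecká and Müller [17] for projections onto linear subspaces, and Lipschitz stratifications were used by Lai and Song [18] for subgradient sequences. Nonquadratic penalties themselves are classical [9].

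Section 2 collects definitions and tools. Section 3 treats the existence of local saddle points. Section 4 proves the stability theorem and its converse, and closes with three examples.

## 2. Notation and Definition

We write $|\cdot|$ for the Euclidean norm and $K=\mathbb R^m_+\times\mathbb R^l$. The notation $u\succeq c(x)$ means $u_i\ge c_i(x)$ for $i\le m$ and $u_i=c_i(x)$ for $i>m$. A *multiplier* at a feasible point $x$ is a vector $\lambda\in K$ with $\nabla_xL(x,\lambda)=0$ and $\lambda^Tc(x)=0$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

All lemmas, theorems and corollaries below assume the following.

**(S)** The functions $f$ and $c$ are real analytic near $x^*$, the point $x^*$ is a strict local minimizer of (P), and $\lambda^*$ is a multiplier at $x^*$.

*Definition 2.1.* The pair $(x^*,\lambda^*)$ is a *local saddle point* of a function $L_r$ if

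$$
L_r(x^*,\lambda)\le L_r(x^*,\lambda^*)\le L_r(x,\lambda^*) \tag{2.1}
$$

for all $\lambda\in K$ and all $x$ near $x^*$.

*Definition 2.2* (descent–ascent). Let $L_r$ be of class $C^1$. The *flow* is

$$
\dot x=-\nabla_xL_r(x,\lambda),\qquad \dot\lambda=\nabla_\lambda L_r(x,\lambda). \tag{2.2}
$$

The *line-search method* is

$$
x_{k+1}=x_k-t_kG_k,\qquad \lambda_{k+1}=\lambda_k+t_ku_k,\qquad (G_k,u_k)=\nabla L_r(x_k,\lambda_k), \tag{2.3}
$$

where $t_k$ is the largest of $1,\frac12,\frac14,\dots$ for which

$$
L_r(x_{k+1},\lambda_{k+1})\le L_r(x_k,\lambda_k)-\tfrac12t_k|G_k|^2+2t_k|u_k|^2. \tag{2.4}
$$

A pair is *stable* for either process if, for each neighborhood of the pair, all trajectories starting sufficiently close to it remain in that neighborhood. Solutions of (2.2) are not assumed to be unique.

The derivative of $L_r$ in the direction $(-G_k,u_k)$ is $-|G_k|^2+|u_k|^2$. Hence $t_k$ exists, and it is bounded away from zero on compact sets where $\nabla L_r\ne0$.

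"Definable" will mean globally subanalytic. This class includes analytic functions restricted to closed balls and powers with rational exponents. We use definable choice, monotonicity, $C^1$ cell decomposition and Puiseux expansions as in [19], together with the following facts.

**(T1)** A bounded definable curve on $(0,t_0)$ becomes analytic at $0$ after a substitution $t\mapsto t^N$. Let $\phi_1\ge0$ and $\phi_2>0$ be definable, and suppose that $\phi_1\to0$ along every definable curve on which $\phi_2\to0$. Then, for some $\alpha>0$, we have $\phi_1\le\phi_2^\alpha$ wherever $\phi_2$ is small. This form of Łojasiewicz's inequality follows by expanding $t\mapsto\sup\{\phi_1:\phi_2\le t\}$.

**(T2)** Let $\phi(s,t)$ be definable for $s$ in an interval and $0<t<t_0(s)$, with $\phi(s,t)\to0$ as $t\downarrow0$ for each $s$. Then, for all but finitely many $s$, the derivative $\partial_s\phi(s,t)$ exists for small $t$ and tends to $0$. Otherwise, cell decomposition and monotonicity would give a rectangle $I\times(0,t_1)$ on which $\phi$ is $C^1$ and $|\partial_s\phi|\ge\kappa$. The mean value theorem would then contradict $\phi\to0$.

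**(T3)** (Kurdyka [20].) A bounded definable set has a finite partition such that any two points $q,q'$ of one part are joined, within that part, by a piecewise $C^1$ arc of length at most $C|q-q'|$.

**(T4)** (Lipschitz stratification; Parusiński [21], see also [22].) A compact definable set $Y\subset\mathbb R^p$ has a filtration by compact definable sets
$$Y=X^p\supset\dots\supset X^0\supset X^{-1}=\emptyset$$
with the following properties.

- Each $X^j\setminus X^{j-1}$ is empty or a $C^1$ submanifold of dimension $j$. Its components are the *strata*. Finitely many prescribed definable subsets of $Y$ can be required to be unions of strata.
- Let $T_q$ be the tangent space of the stratum through $q$, and call a vector field $Z$ *tangent* if $Z(q)\in T_q$ on its domain. There is a constant $C$ such that, for every compact $W$ with $X^{j-1}\subset W\subset X^j$, each tangent field on $W$ whose supremum norm and Lipschitz constant are at most $M$ extends to a tangent $CM$-Lipschitz field on $X^j$.

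**(T5)** (Whitney extension; [23, Chapter VI].) Let $E\subset\mathbb R^p$ be compact. Let $N:E\to\mathbb R^p$ be Lipschitz, with $|N(q)^T(q'-q)|\le C|q'-q|^2$ for all $q,q'\in E$. Then some $\Theta\in C^{1,1}(\mathbb R^p)$ satisfies $\Theta=0$ and $\nabla\Theta=N$ on $E$.

## 3. Existence of Local Saddle Points

An *augmenting function* is a $C^1$ function $\sigma:\mathbb R^p\to\mathbb R$ that vanishes at $0$ and is positive elsewhere. In particular, $\sigma(u)=o(|u|)$. For $r>0$, set

$$
L_r(x,\lambda)=f(x)+\inf_{u\succeq c(x)}\{\lambda^Tu+r\sigma(u)\}. \tag{3.1}
$$

Up to the sign of $u$, this class contains the Lagrangians of [6]. Taking $u=0$ gives $L_r(x^*,\lambda)\le f(x^*)$, and complementarity gives $L_r(x^*,\lambda^*)=f(x^*)$. Thus $(x^*,\lambda^*)$ is a local saddle point exactly when $x^*$ locally minimizes $L_r(\cdot,\lambda^*)$.

A *kernel* is a $C^1$ function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$ and $\omega'$ is an increasing homeomorphism of $[0,\infty)$. It defines the augmenting function $\sigma(u)=\sum_i\omega(|u_i|)$, which satisfies assumptions (A1)–(A3) of [6]. We replace the assumption (A4) of [6], that $\nabla^2\sigma(0)$ is positive definite, by

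$$
t\omega'(t)-\omega(t)\ge\kappa t^{1+\varepsilon}\quad\text{for all small }t>0. \tag{B$_\varepsilon$}
$$

*Example 3.1.* The kernel $\omega(t)=t^\gamma$ satisfies $(\mathrm B_\varepsilon)$ when $1<\gamma\le1+\varepsilon$.

*Example 3.2.* Let $\omega(t)=t/\ln(1+1/t)$, with $\omega(0)=0$. Then
$$
\omega'(t)=\frac1{\ln(1+1/t)}+\frac1{(1+t)\ln^2(1+1/t)},
$$
and both terms increase from $0$ to $\infty$. Since $t\omega'-\omega$ equals $t$ times the second term, $(\mathrm B_\varepsilon)$ holds for every $\varepsilon>0$. This kernel gives (1.2).

For a kernel, put $\psi(t)=\operatorname{sign}(t)\,\omega'(|t|)$. For each $\lambda\in\mathbb R^p$, the infimum in (3.1) is attained at the single point $u=u(x,\lambda)$ given by

$$
u_i=\max\{g_i(x),\psi^{-1}(-\lambda_i/r)\}\quad(i\le m),\qquad u_i=c_i(x)\quad(i>m).
$$

Set $y=\lambda+r\nabla\sigma(u)$. Then $y\in K$ and $y_i(u_i-c_i(x))=0$ for all $i$. The function $L_r$ is $C^1$, with

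$$
G:=\nabla_xL_r(x,\lambda)=\nabla_xL(x,y),\qquad \nabla_\lambda L_r(x,\lambda)=u. \tag{3.2}
$$

Write $S(u)=\nabla\sigma(u)^Tu$. Under $(\mathrm B_\varepsilon)$, for small $u$,

$$
\sigma(u)\ge\kappa|u|^{1+\varepsilon},\qquad S(u)-\sigma(u)\ge\kappa|u|^{1+\varepsilon},\qquad S(u)\ge\tfrac1p|u|\,|\nabla\sigma(u)|. \tag{3.3}
$$

The first inequality follows by integrating $(\omega(t)/t)'\ge\kappa t^{\varepsilon-1}$. The other two follow by considering the largest $|u_i|$.

We also introduce squared slack variables. For $\xi=(x,w)\in\mathbb R^n\times\mathbb R^m$, let

$$
F_0(\xi)=f(x)-f(x^*),\qquad H(\xi)=c(x)+(w_1^2,\dots,w_m^2,0,\dots,0),\qquad F=(F_0,H),
$$

and let $\ell(\xi,y)=F_0(\xi)+y^TH(\xi)$. Put $\xi^*=(x^*,w^*)$ with $w_i^*=\sqrt{-g_i(x^*)}$. By (S), there is a closed ball $B$ about $\xi^*$, of radius $\delta$, on which $F$ is analytic and has no other zero. We choose $\delta$ so that $x^*$ is also the unique minimizer of (P) on $|x-x^*|\le\delta$.

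To $(x,\lambda)$ we associate $(\xi,y)$ by taking $w_i=\sqrt{u_i-g_i(x)}$. This correspondence is continuous and sends $(x^*,\lambda^*)$ to $(\xi^*,\lambda^*)$. Since $y_iw_i=0$, it gives

$$
H(\xi)=u,\qquad \nabla_\xi\ell(\xi,y)=(G,0), \tag{3.4}
$$

$$
v:=L_r(x,\lambda)-f(x^*)=F_0+\lambda^Tu+r\sigma(u)=\ell-r\big(S(u)-\sigma(u)\big). \tag{3.5}
$$

**Theorem 3.3.** *Under* (S), *the following are equivalent.*

*(i) The pair $(x^*,\lambda^*)$ is a local saddle point of (3.1) for some augmenting function and some $r>0$.*

*(ii) There is $\beta>0$ such that*
$$
\ell(\xi,\lambda^*)\ge-|H(\xi)|^{1+\beta}\quad\text{for all }\xi\text{ near }\xi^*. \tag{3.6}
$$

*(iii) There is $\varepsilon>0$ such that, for every kernel satisfying $(\mathrm B_\varepsilon)$ and every $r>0$, the point $x^*$ is a strict local minimizer of $L_r(\cdot,\lambda^*)$.*

*These conditions hold if $\lambda^*$ is the only multiplier at $x^*$.*

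*Proof.* Assume (i). Since $H(\xi)\succeq c(x)$, we have $\ell(\xi,\lambda^*)\ge-r\sigma(H(\xi))$ on a ball about $\xi^*$. On that ball, the definable function
$$
\phi_1=\max\{0,-\ell(\xi,\lambda^*)\}/|H|
$$
therefore tends to $0$ as $|H|\to0$. Now (T1) gives (ii).

Assume (ii), and take $\varepsilon<\beta$. By (3.3) and (3.5), $v(x,\lambda^*)\ge\kappa|u|^{1+\varepsilon}$ near $x^*$. If $u=0$, then $x$ is feasible and $v=f(x)-f(x^*)$. In both cases $v>0$ for $x\ne x^*$. This proves (iii), which clearly implies (i).

Finally, let $\lambda^*$ be the only multiplier. By (T1), it suffices to show that $\phi_1\to0$ on $B$ as $|H|\to0$. If this fails, there is $\eta>0$ such that, for every $k$, the minimum of
$$
f(x)-f(x^*)+\lambda^{*T}u+\eta|u|\quad\text{over}\quad |x-x^*|\le\delta,\ \ u\succeq c(x),\ \ |u|\le1/k
$$
is negative. Let $(x_k,u_k)$ attain it. By the choice of $\delta$, we have $u_k\ne0$ and $x_k\to x^*$.

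Write $u=c(x)+(s,0)$. Apply the Fritz John conditions for the constraint $|u|\le1/k$ over the convex set $s\ge0$. For large $k$ they give $\pi_k\in[0,1]$ such that
$$
y_k=\pi_k\lambda^*+(\pi_k\eta+1-\pi_k)\,u_k/|u_k|
$$
lies in $K$, is complementary to $s_k$, and satisfies $\pi_k\nabla f(x_k)+\sum_iy_{k,i}\nabla c_i(x_k)=0$. If $(\pi,y)$ is a cluster point, then $y+(1-\pi)\lambda^*$ is a multiplier at $x^*$. Its distance from $\lambda^*$ is $\pi\eta+1-\pi>0$, a contradiction. □

## 4. Stability of Local Saddle Points

Let $Y$ be the closed unit ball about $\lambda^*$. The first three lemmas do not involve $\sigma$. We begin with a vector-valued form of Łojasiewicz's gradient inequality.

**Lemma 4.1.** *There is a rational $a\in(0,\frac12]$ such that, for $\xi$ near $\xi^*$ and $y\in Y$,*
$$
|\xi-\xi^*|\le|F|^{2a},\qquad |\ell|\le C|F|^{2a}\big(|\nabla_\xi\ell|+|F|\big). \tag{4.1}
$$

*Proof.* The first inequality follows from (T1). For $\xi\in B\setminus\{\xi^*\}$, define
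$$
\phi_1(\xi)=\min_\zeta\ \max\big\{|\zeta|,\ |DF(\xi)\zeta-F(\xi)|/|F(\xi)|\big\}.
$$
Let $\xi(t)$ be a definable curve on which $|F|\to0$. We may assume that it is analytic at $0$, so $F(\xi(t))=t^k(b+O(t))$ with $b\neq 0$ and $k\ge1$. The vector $\zeta=t\xi'(t)/k$ tends to $0$ and satisfies $DF\zeta=t^k(b+O(t))$. Thus $\phi_1\to0$ along the curve.

By (T1), $\phi_1\le|F|^{2a}$ near $\xi^*$ for a small rational $a$. It remains to insert a minimizing $\zeta$ into
$$
\ell=\nabla_\xi\ell^T\zeta+(1,y)^T(F-DF\zeta).\qquad\square
$$

Consider the definable set
$$
\Gamma=\{(\xi,y)\in B\times Y:\ |\nabla_\xi\ell|<|F|^{1-a}\}.
$$
On $\Gamma$, near $\xi^*$, we have $|\ell|\le C|F|^{1+a}$ and $|F|\le|\ell|+C|H|$. After shrinking $B$, it follows that, throughout $\Gamma$,

$$
0<|F|\le C|H|,\quad |\ell|\le C|H|^{1+a},\quad |\xi-\xi^*|\le C|H|^{2a},\quad |\nabla_\xi\ell|\le C|H|^{1-a}. \tag{4.2}
$$

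Let $\Sigma$ be the set of limits $(y,\nu)$ of $(y_k,H(\xi_k)/|H(\xi_k)|)$, where $(\xi_k,y_k)\in\Gamma$ and $\xi_k\to\xi^*$. It is compact and definable. If it is empty, then $\Gamma$ has no points with $\xi$ near $\xi^*$, and the assertions about such points are vacuous.

**Lemma 4.2.** *(a) Every definable $C^1$ curve $(y(s),\nu(s))$ in $\Sigma$ satisfies $\nu(s)^Ty'(s)=0$.*

*(b) On $\Sigma$, we have $\nu^T(y-\lambda^*)=o(|y-\lambda^*|)$ as $y\to\lambda^*$.*

*(c) There is $\beta>0$ such that $\operatorname{dist}((y,H/|H|),\Sigma)\le|H|^\beta$ at all points of $\Gamma$ with $|H|$ small.*

*Proof.* By definable choice, there is a definable family $(\xi(s,t),y(s,t))\in\Gamma$ such that, for each $s$,
$$
\xi(s,t)\to\xi^*,\qquad y(s,t)\to y(s),\qquad H/|H|\to\nu(s)\qquad(t\downarrow0).
$$
For fixed $s$, the function $|H(\xi(s,t))|$ is positive and tends to $0$. It is therefore continuous and strictly increasing for small $t$. After reparametrizing, we may assume that $|H(\xi(s,t))|=t$.

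By (4.2), the functions $\ell/t$, $(\xi-\xi^*)/t^a$ and $y(s,t)-y(s)$ tend to $0$. By (T2), so do their $s$-derivatives, except at finitely many $s$. The chain rule gives
$$
\partial_s\Big(\frac{\ell}{t}\Big)=\Big(\frac{\nabla_\xi\ell}{t^{1-a}}\Big)^T\partial_s\Big(\frac{\xi-\xi^*}{t^a}\Big)+\Big(\frac Ht\Big)^T\partial_sy .
$$
The factor $\nabla_\xi\ell/t^{1-a}$ is bounded. Letting $t\downarrow0$ proves (a) for all but finitely many $s$, and hence for all $s$ by continuity.

If (b) failed, it would fail along a definable curve in $\Sigma$, analytic at $s=0$, with $y(s)-\lambda^*=s^k(b+O(s))$ and $b\ne0$. But (a) gives $\nu(0)^Tb=0$, a contradiction.

Part (c) follows from (T1), because the distance tends to $0$ with $|H|$ by the definition of $\Sigma$. □

The next lemma supplies the functions that will force the multipliers to converge.

**Lemma 4.3.** *There is a finite partition of $Y$ with the following property. For any two distinct points of the same part, some $\theta\in C^{1,1}(\mathbb R^p)$ takes different values at them and satisfies*
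$$
\nu^T\nabla\theta(y)=0\quad\text{for all }(y,\nu)\in\Sigma. \tag{4.3}
$$

*Proof.* Decompose $\Sigma$ into $C^1$ cells, with $y$ as the first $p$ coordinates. Each cell $E$ projects submersively onto a cell $E'\subset Y$. At $(y,\nu)\in E$, every vector tangent to $E'$ is the $y$-velocity of a definable $C^1$ curve in $E$. By Lemma 4.2(a), $\nu$ is normal to $E'$.

Choose a stratification as in (T4) for which each $E'$ is a union of strata. Then $\nu\perp T_y$ on $\Sigma$. So (4.3) holds whenever $\nabla\theta$ is tangent on $Y$.

Let $\Pi_q$ be the orthogonal projection onto $T_q^\perp$. For $q,q'\in X^j\setminus X^{j-1}$, we claim that
$$
\|\Pi_q-\Pi_{q'}\|\le C|q-q'|/d(q),\qquad d(q)=\min\{1,\operatorname{dist}(q,X^{j-1})\}. \tag{4.4}
$$
Take a unit vector $\tau\in T_q$. By (T4), the field equal to $0$ on $X^{j-1}$ and to $d(q)\tau$ at $q$ has a tangent $C$-Lipschitz extension $Z$. Hence
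$$
d(q)|\Pi_{q'}\tau|=|\Pi_{q'}(Z(q)-Z(q'))|\le C|q-q'|.
$$
This proves (4.4), since $T_q$ and $T_{q'}$ have the same dimension.

Partition each $X^j\setminus X^{j-1}$ as in (T3), and list all the parts as $A_1,\dots,A_M$ with $j$ nondecreasing. Let $W_i$ be the closure of $A_1\cup\dots\cup A_i$, and let $W_0=\emptyset$.

*Claim.* If $\theta\in C^{1,1}$ has tangent gradient on $W_{i-1}$, then some $\tilde\theta\in C^{1,1}$ equals $\theta$ on $W_i$ and has tangent gradient on $W_i$.

Let $A_i\subset X^j\setminus X^{j-1}$, so that $X^{j-1}\subset W_{i-1}\subset W_i\subset X^j$. Extend $\nabla\theta|_{W_{i-1}}$ to a tangent Lipschitz field $Z$ on $X^j$. The field $U=\nabla\theta-Z$ is Lipschitz and vanishes on $W_{i-1}$, so $|U(q)|\le Cd(q)$. On $X^j$, define
$$
N(q)=\Pi_q\nabla\theta(q)=\Pi_qU(q).
$$
This field vanishes on $W_{i-1}$, and it is Lipschitz. Indeed, if $q'\in X^{j-1}$, then $|N(q)-N(q')|\le|U(q)-U(q')|$. If neither point lies in $X^{j-1}$, apply (4.4) to
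$$
N(q)-N(q')=(\Pi_q-\Pi_{q'})U(q)+\Pi_{q'}(U(q)-U(q')).
$$

Next we check that $|N(q)^T(q'-q)|\le C|q'-q|^2$ on $W_i$. If one of the points lies in $W_{i-1}$, this follows from the Lipschitz property. If both lie in $A_i$, join them by an arc $\gamma$ as in (T3). Its velocity is tangent to the stratum, so
$$
|N(q)^T(q'-q)|=\Big|\int\big(N(q)-N(\gamma)\big)^T\gamma'\Big|\le C|q'-q|^2 .
$$
The estimate extends to $W_i$ by continuity. Apply (T5) on $W_i$ and set $\tilde\theta=\theta-\Theta$. This proves the claim.

The required partition consists of the sets $W_i\setminus W_{i-1}$. Given two distinct points in one of them, choose a smooth compactly supported function that separates them and vanishes near $W_{i-1}$. Apply the claim for $i,i+1,\dots,M$. The values on $W_i$ never change, and the final gradient is tangent on $W_M=Y$. □

We now fix the exponent. Choose $\beta\in(0,a]$ so that Lemma 4.2(c) holds. If the conditions of Theorem 3.3 hold, decrease $\beta$ so that (3.6) holds as well. Put

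$$
\varepsilon=\beta/2. \tag{4.5}
$$

This number depends only on the problem and on $(x^*,\lambda^*)$. Fix a kernel satisfying $(\mathrm B_\varepsilon)$ and any $r>0$. A point $(x,\lambda)$ near $(x^*,\lambda^*)$ is called *flat* if the associated $(\xi,y)$ lies in $\Gamma$, and *steep* otherwise.

**Lemma 4.4.** *On a sufficiently small compact neighborhood $\mathcal U$ of $(x^*,\lambda^*)$, steep points satisfy*
$$
|u|\le|G|/4,\qquad |v|^{1-a}\le C|G|, \tag{4.6}
$$
*and flat points satisfy $u\ne0$ and*
$$
v\le-\kappa|u|^{1+\varepsilon},\qquad |\lambda-\lambda^*|\ge\kappa|v|^\varepsilon. \tag{4.7}
$$
*If $\theta\in C^{1,1}$ satisfies (4.3), then flat points also satisfy*
$$
|\nabla\theta(\lambda)^Tu|\le C_\theta S(u). \tag{4.8}
$$

*Proof.* By (3.5), $|v|\le C|F|$. At a steep point, $|G|\ge|F|^{1-a}$ by (3.4). Since $|u|\le|F|$ is small, (4.6) follows.

At a flat point, (3.3), (3.5) and (4.2) give $v\le C|u|^{1+a}-\kappa|u|^{1+\varepsilon}$. This proves the first inequality in (4.7).

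Put $\hat u=u/|u|$, and choose $(y',\nu')\in\Sigma$ within $|u|^\beta$ of $(y,\hat u)$. By Lemma 4.2(b), if $\mathcal U$ is small,
$$
|\hat u^T(y-\lambda^*)|\le\tfrac1{2p}|y-\lambda^*|+C|u|^\beta .
$$
Substitute $y=\lambda+r\nabla\sigma(u)$ and use $\hat u^T\nabla\sigma(u)\ge|\nabla\sigma(u)|/p$. We obtain
$$
\tfrac r{2p}|\nabla\sigma(u)|\le2|\lambda-\lambda^*|+C|u|^\beta .
$$
By (3.3), $|\nabla\sigma(u)|\ge\kappa|u|^\varepsilon$. Since $\beta>\varepsilon$ and $|v|\le C|u|$, the second inequality in (4.7) follows.

Finally, $\nabla\theta(y')^T\nu'=0$. Together with (3.3), this gives
$$
|\nabla\theta(\lambda)^Tu|\le C_\theta|u|\big(|\lambda-y'|+|\hat u-\nu'|\big)\le C_\theta|u|\big(|\nabla\sigma(u)|+|u|^\beta\big)\le C_\theta S(u).\qquad\square
$$

We can now prove the main result.

**Theorem 4.5.** *Assume* (S), *and let $(x^*,\lambda^*)$ be a local saddle point for some augmenting function and some penalty parameter. Let $\varepsilon$ be given by (4.5). Then, for every kernel satisfying $(\mathrm B_\varepsilon)$ and every $r>0$, the pair is stable for both (2.2) and (2.3). Every trajectory starting sufficiently close to it converges to a pair $(x^*,\bar\lambda)$, where $\bar\lambda$ is a multiplier at $x^*$.*

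*Proof.* We shrink $\mathcal U$ when necessary, and $o(\cdot)$ refers to $(x,\lambda)\to(x^*,\lambda^*)$. Define
$$
V(x,\lambda)=\tfrac12|\lambda-\lambda^*|^2+\varphi(v),\qquad \varphi(v)=\operatorname{sign}(v)|v|^a .
$$
By (3.3), (3.5) and (3.6),
$$
v\ge\kappa|u|^{1+\varepsilon}-|\lambda-\lambda^*|\,|u|\ge-C|\lambda-\lambda^*|^{1+1/\varepsilon}.
$$
Since $a(1+1/\varepsilon)>2$, we get $V\ge|\lambda-\lambda^*|^2/4$ on $\mathcal U$. The proof of Theorem 3.3 shows that $V(x,\lambda^*)>0$ for $x\ne x^*$. Thus $V$ is continuous, vanishes at $(x^*,\lambda^*)$, and is positive elsewhere in $\mathcal U$.

Put $D=|G|$ at steep points and $D=S(u)$ at flat points. We claim that, while a trajectory stays in $\mathcal U$,

$$
V(t_2)\le V(t_1)-\kappa\int_{t_1}^{t_2}D\,dt\quad\text{for (2.2)},\qquad V_{k+1}\le V_k-\kappa t_kD_k\quad\text{for (2.3)}. \tag{4.9}
$$

Along the flow, $\dot v=-|G|^2+|u|^2$, and $\frac12|\lambda-\lambda^*|^2$ has derivative $(\lambda-\lambda^*)^Tu$. In a discrete step of size $t$, the latter quantity changes by $t(\lambda-\lambda^*)^Tu+\frac12t^2|u|^2$. We write $v^+$ for the value of $v$ after the step. There are two cases.

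*Case 1: the point is steep.* By (4.6), $\dot v\le-|G|^2/2$, and $v^+\le v-\Delta$ with $\Delta=t|G|^2/4$. Since $a\le\frac12$, we have $(|v|+\Delta)^{1-a}\le C|G|$. Also, $\varphi(v)-\varphi(v-\Delta)\ge a\Delta(|v|+\Delta)^{a-1}$ when $\Delta>0$. Therefore

$$
\frac d{dt}\varphi(v)\le-\kappa|G|\quad(v\ne0),\qquad \varphi(v^+)-\varphi(v)\le-\kappa t|G|. \tag{4.10}
$$

The terms $(\lambda-\lambda^*)^Tu$ and $|u|^2$ are $o(|G|)$, so they are absorbed.

*Case 2: the point is flat.* By (4.2), (3.6) and (3.3),
$$
(\lambda-\lambda^*)^Tu=\ell(\xi,y)-\ell(\xi,\lambda^*)-rS(u)\le C|u|^{1+\beta}-rS(u)\le-\tfrac r2S(u).
$$
By (4.7) and $a\ge2\varepsilon$,
$$
|v|^{a-1}|u|^2\le C|u|^{2-(1+\varepsilon)(1-a)}=o(|u|^{1+\varepsilon})=o(S(u)).
$$
Hence $\frac d{dt}\varphi(v)\le o(S(u))$. In a discrete step, $v^+\le v+2t|u|^2\le v/2<0$, so $\varphi(v^+)-\varphi(v)\le t\,o(S(u))$. Finally, $|u|^2=o(S(u))$.

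These estimates prove the discrete part of (4.9). For the flow, the times at which $v=0$ are handled by replacing $\varphi(v)$ with $\int_0^va(|s|+\eta)^{a-1}ds$. The bound in Case 2 is unchanged. In Case 1, the derivative is at most $-\frac a2(|v|+\eta)^{a-1}|G|^2$, which decreases as $\eta\downarrow0$ to a limit not exceeding $-\kappa|G|$. Integration and monotone convergence give (4.9).

Now let $\mathcal U'\subset\operatorname{int}\mathcal U$ be any open ball about $(x^*,\lambda^*)$, so small that one discrete step from $\mathcal U'$ remains in $\mathcal U$. A trajectory starting in $\mathcal U'$ with $V<\min_{\mathcal U\setminus\mathcal U'}V$ cannot leave $\mathcal U'$. This proves stability, and it gives

$$
\int_0^\infty D\,dt<\infty,\qquad\text{respectively}\qquad\sum_kt_kD_k<\infty. \tag{4.11}
$$

We next identify the cluster points. By (3.3), (4.2) and (4.6), $D\to0$ implies $(G,u)\to0$. So $D$ is bounded away from zero near any point where $\nabla L_r\ne0$. Near such a point the discrete step sizes are bounded below, and the flow has bounded speed. Hence (4.11) forces $G=0$ and $u=0$ at every cluster point.

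A point with $u=0$ is steep, so $G=0$ gives $F=0$ and $x=x^*$. Moreover, $\lambda=y$ is then a multiplier. Thus $x\to x^*$ and $u\to0$, and every cluster point of $\lambda$ is a multiplier.

It remains to show that the cluster set $\Omega\subset Y$ of $\lambda$ is a single point. It is compact and connected; in the discrete case this uses $\lambda_{k+1}-\lambda_k\to0$. Let $\theta\in C^{1,1}$ satisfy (4.3). By (4.6), (4.8) and $|u|^2\le CD$,
$$
\Big|\frac d{dt}\theta(\lambda)\Big|\le C_\theta D,\qquad\text{respectively}\qquad|\theta(\lambda_{k+1})-\theta(\lambda_k)|\le C_\theta t_kD_k .
$$
By (4.11), $\theta(\lambda)$ converges, so $\theta$ is constant on $\Omega$. Lemma 4.3 now shows that $\Omega$ has at most one point in each part of a finite partition. Being finite and connected, $\Omega$ is a single point. □

Theorem 4.5 has the following converse.

**Theorem 4.6.** *Assume* (S). *Let $\varepsilon$ be given by (4.5), let the kernel satisfy $(\mathrm B_\varepsilon)$, and let $r>0$. If $(x^*,\lambda^*)$ is stable for (2.2) or for (2.3), then it is a local saddle point of $L_r$.*

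*Proof.* Neither Lemma 4.4 nor (4.10) uses the saddle point property. Suppose that this property fails. Then there are points $x_0$ arbitrarily close to $x^*$ with $v_0=v(x_0,\lambda^*)<0$. We show that every trajectory from $(x_0,\lambda^*)$ leaves a fixed small neighborhood $\mathcal U$.

Suppose that a trajectory stays in $\mathcal U$. As long as all its earlier points are steep, we have $v\le v_0<0$. Integrating or summing (4.10), and using $|u|\le|G|$, we also get
$$
|\lambda-\lambda^*|\le C(|v|^a-|v_0|^a)\le C|v|^a .
$$
Since $a>\varepsilon$, we can choose $\mathcal U$, independently of $x_0$, so that the right side is strictly smaller than the bound $\kappa|v|^\varepsilon$ in (4.7). The current point and all points near it are then steep. By induction in the discrete case, and by continuation for the flow, the whole trajectory is steep.

Consequently $|G|\ge\kappa|v_0|^{1-a}$ along the trajectory, and the discrete step sizes are bounded below. By (4.10), $\varphi(v)\to-\infty$. This is impossible on the compact set $\mathcal U$. □

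The kernel of Example 3.2 satisfies $(\mathrm B_\varepsilon)$ for every $\varepsilon$, so it requires no knowledge of the exponent.

**Corollary 4.7.** *Assume* (S), *let $L_r$ be built from (1.2), and let $r>0$. The following are equivalent.*

*(a) The pair $(x^*,\lambda^*)$ is a local saddle point for some augmenting function and some penalty parameter.*

*(b) It is a local saddle point of $L_r$.*

*(c) It is stable for the flow (2.2).*

*(d) It is stable for the line-search method (2.3).*

*These conditions hold if the multiplier at $x^*$ is unique. Whenever they hold, every trajectory of either process starting sufficiently near $(x^*,\lambda^*)$ converges to $(x^*,\bar\lambda)$ for some multiplier $\bar\lambda$.*

Our first example shows that no fixed power can replace (1.2).

*Example 4.8.* Consider
$$
\min\ x_1^{2k}+x_1x_2\quad\text{s.t.}\quad x_2=0 .
$$
The origin is a strict minimizer with the unique multiplier $0$. For fixed $x_2$, the minimum of the objective over $x_1$ is $-\kappa_k|x_2|^{1+1/(2k-1)}$, and the minimizer tends to $0$ with $x_2$. A local saddle point therefore exists exactly when
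$$
r\sigma(u)\ge\kappa_k|u|^{1+1/(2k-1)}\quad\text{near }0.
$$
For $k\ge2$, this excludes every $C^2$ augmenting function. Any given $\sigma$ with $\sigma(u)=O(|u|^\gamma)$, $\gamma>1$, is excluded when $k$ is large.

The second example shows that the quadratic augmented Lagrangian can fail even when it has a saddle point.

*Example 4.9.* Let $x=(z,s)\in\mathbb C\times\mathbb R$, and consider
$$
\min\ \tfrac15|z|^6s^2\quad\text{s.t.}\quad s^2-|z|^2\le0,\qquad z^5e^{i(|z|^2+s^2)}=0,
$$
where the complex equation stands for two real ones. The origin is the only feasible point, and (S) holds with $\lambda^*=0$. Take $\omega(t)=t^2/2$ and any $r>0$. Then $L_r(x,0)>0$ for all $x\ne0$, so $(0,0)$ is a global saddle point.

Where $s^2<|z|^2$, a zero inequality multiplier stays zero and has no effect on the flow. Write $z=\rho e^{i\phi}$, and write the equality multiplier as $\mu=be^{i\chi}$. Then
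$$
L_r=\tfrac15\rho^6s^2+b\rho^5\cos\vartheta+\tfrac r2\rho^{10},\qquad \vartheta=5\phi+\rho^2+s^2-\chi .
$$
For small $\rho>0$, choose
$$
\vartheta=\pi/2,\qquad b=\rho/5,\qquad 6s^2=2\rho^2-25r\rho^4 .
$$
At these points $s^2<\rho^2$ and $\partial_bL_r=0$. Furthermore,
$$
\partial_sL_r=\tfrac25\rho^6s-2b\rho^5s=0,\qquad \partial_\rho L_r=\tfrac15\rho^5(6s^2-2\rho^2+25r\rho^4)=0 .
$$
The angular velocities are $\dot\phi=-\rho^{-2}\partial_\phi L_r=\rho^4$ and $\dot\chi=b^{-2}\partial_\chi L_r=5\rho^4$, so $\vartheta$ remains constant. We obtain nonconstant periodic solutions of (2.2) that shrink to the saddle point as $\rho\to0$. With (1.2) in place of the quadratic function, all nearby trajectories converge by Corollary 4.7.

The last example shows that strictness of the minimizer cannot be dropped from the equivalence.

*Example 4.10.* Minimize $\frac12x_1x_2$ subject to $x_2=0$. The origin is a nonstrict minimizer with multiplier $0$. For fixed $x_1\ne0$, the function $\frac12x_1x_2+r\sigma(x_2)$ takes negative values at arbitrarily small $x_2$. So no augmenting function gives a local saddle point. For any kernel, however, the flow keeps $x_1+\lambda/2$ constant and satisfies
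$$
\frac d{dt}\big[3x_2^2+(x_1+2\lambda)^2\big]=-6rx_2\psi(x_2)\le0 .
$$
Hence the origin is stable.

For strict minimizers of analytic problems, then, the saddle point property alone justifies the use of a gradient-type algorithm, provided that the augmenting function is chosen as above. The results are local and qualitative. The gradient of $L_r$ need not be Lipschitz, and we claim no rate of convergence. When multipliers are not unique, we also do not claim that the limit $(x^*,\bar\lambda)$ is itself a saddle point.

## References

[1] M. R. Hestenes, "Multiplier and gradient methods," *Journal of Optimization Theory and Applications*, vol. 4, pp. 303–320, 1969.

[2] M. J. D. Powell, "A method for nonlinear constraints in minimization problems," in *Optimization*, R. Fletcher, Ed., pp. 283–298, Academic Press, 1969.

[3] R. T. Rockafellar, "Augmented Lagrange multiplier functions and duality in nonconvex programming," *SIAM Journal on Control*, vol. 12, pp. 268–285, 1974.

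[4] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[5] X. L. Sun, D. Li, and K. I. M. McKinnon, "On saddle points of augmented Lagrangians for constrained nonconvex optimization," *SIAM Journal on Optimization*, vol. 15, pp. 1128–1146, 2005.

[6] W. Zhao, J. Zhang, and J. Zhou, "Existence of local saddle points for a new augmented Lagrangian function," *Mathematical Problems in Engineering*, vol. 2010, Article ID 324812, 2010.

[7] M. V. Dolgopolik, "Existence of augmented Lagrange multipliers: reduction to exact penalty functions and localization principle," arXiv:1802.03046.

[8] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford University Press, 1958.

[9] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, 1982.

[10] J. Ramirez and S. Lacoste-Julien, "Dual optimistic ascent (PI control) is the augmented Lagrangian method in disguise," arXiv:2509.22500.

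[11] B. Liu, K. Deng, Z. Wang, and Z. Wen, "A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates," arXiv:2608.19847.

[12] D. Fernández and M. V. Solodov, "Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition," *SIAM Journal on Optimization*, vol. 22, pp. 384–407, 2012.

[13] N. T. V. Hang and M. E. Sarabi, "Local convergence analysis of augmented Lagrangian methods for piecewise linear-quadratic composite optimization problems," arXiv:2010.11379.

[14] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," in *Seminari di Geometria 1982–1983*, pp. 115–117, Università di Bologna, 1984.

[15] P.-A. Absil and K. Kurdyka, "On the stable equilibrium points of gradient systems," *Systems & Control Letters*, vol. 55, pp. 573–577, 2006.

[16] J. Gauvin and J. W. Tolle, "Differential stability in nonlinear programming," *SIAM Journal on Control and Optimization*, vol. 15, pp. 294–311, 1977.

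[17] B. Kirchheim, E. Kopecká, and S. Müller, "Do projections stay close together?" *Journal of Mathematical Analysis and Applications*, vol. 350, pp. 859–871, 2009.

[18] L. Lai and M. Song, "On the diameter of subgradient sequences in o-minimal structures," preprint, 2025.

[19] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, vol. 84, pp. 497–540, 1996.

[20] K. Kurdyka, "On a subanalytic stratification satisfying a Whitney property with exponent 1," in *Real Algebraic Geometry*, vol. 1524 of *Lecture Notes in Mathematics*, pp. 316–322, Springer, 1992.

[21] A. Parusiński, "Lipschitz stratification of subanalytic sets," *Annales Scientifiques de l'École Normale Supérieure*, vol. 27, pp. 661–696, 1994.

[22] N. Nguyen and G. Valette, "Lipschitz stratifications in o-minimal structures," *Annales Scientifiques de l'École Normale Supérieure*, vol. 49, pp. 399–421, 2016.

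[23] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.
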